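# The Matrix–Vector Complexity of Entrywise Stable Eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leading eigenvectors of large symmetric matrices are usually computed from matrix–vector products. In general about $\gamma^{-1/2}$ products are needed, where $\gamma$ is the relative eigengap. To analyze subspace iteration in the $\ell_{2\to\infty}$ norm, Charisopoulos, Benson and Damle assumed that powers of the deflated matrix decay about as quickly in the infinity norm as in the spectral norm. Here we ask how hard the eigenproblem is under this assumption. When the stability constant and the number of eigenvectors are bounded, the answer is $2^{\Theta(\sqrt{\log(1/\gamma)})}$ products, up to polylogarithmic factors in the dimension and accuracy. The upper bound comes from a method that learns its own preconditioners, and a variant runs in almost-linear time. We complement it with a lower bound that holds for all adaptive randomized algorithms.

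## 1 Introduction & Background

Spectral methods for clustering and ranking interpret eigenvectors one row at a time. This has motivated perturbation bounds in the $\ell_{2\to\infty}$ norm [5, 10], as well as entrywise analyses of the algorithms that compute the eigenvectors [7, 26, 27]. Charisopoulos, Benson and Damle [7] bound the $\ell_{2\to\infty}$ error of subspace iteration under a stability assumption on the powers of the deflated matrix. They regard the assumption as a by-product of their proof, and they report that it holds with a small constant on their datasets, for all the powers they tested.

Without any such assumption, the cost of the eigenproblem is well understood. The Lanczos method uses roughly $\gamma^{-1/2}$ products, and no randomized algorithm does substantially better [4, 21]. The situation for positive definite linear systems is similar [11]. Faster methods rely on structure, such as diagonal dominance [8, 22] or the geometry of an elliptic equation [20].

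The closest work to ours is that of Jambulapati et al. [17, 18]. They recover Laplacians and M-matrices from polylogarithmically many products, in $\widetilde O(n^2)$ time. Their framework requires the matrix, or its inverse, to be spectrally close to a member of a known family that already has a fast solver. The assumption of [7] provides no such family and places no restriction on signs or sparsity.

Here, we show that this assumption changes the complexity of the eigenproblem. The number of products becomes smaller than every power of $1/\gamma$, but remains larger than every power of $\log(1/\gamma)$. We determine it up to the constant in the exponent, and we show that our quadratic dependence on the stability constant is optimal. To our knowledge, the best previous bound for this class was the Lanczos bound, and no lower bound specific to the class was known.

### 1.1 Notation

We write $\mathbb O_{n,r}$ for the $n\times r$ matrices with orthonormal columns. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$. The largest $\ell_1$ and $\ell_2$ norms of a row are $\|M\|_\infty$ and $\|M\|_{2\to\infty}$. With $|M|$ denoting the entrywise absolute value, we also use the norm
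$$\|M\|_{\rm abs}:=\big\||M|\big\|_2 .$$
It satisfies $\|M\|_2\le\|M\|_{\rm abs}\le\|M\|_F$, and $\|M\|_{\rm abs}\le\|M\|_\infty$ when $M$ is symmetric. Between vectors or matrices, $\le$ is entrywise and $\preceq$ is the semidefinite order.

**Subspace distances.** For $Q,V\in\mathbb O_{n,r}$, we have (see the auxiliary results of [7])
$$\operatorname{dist}_{2\to\infty}(Q,V):=\min_{O\in\mathbb O_{r,r}}\|Q-VO\|_{2\to\infty}\le\sqrt2\,\|V_\perp^\top Q\|_2. \tag{1}$$

**Model.** An algorithm accesses $A$ only through products $x\mapsto Ax$, which it may choose adaptively and at random. Arithmetic is exact, and $\mathsf{mv}(A)$ is the cost of one product.

## 2 Complexity under entrywise stability

In this section, we state our upper and lower bounds. Let
$$A=V\Lambda V^\top+B,\qquad B:=V_\perp\Lambda_\perp V_\perp^\top$$
be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Here $\Lambda$ holds the first $r$ eigenvalues, and $\lambda_r>\lambda_{r+1}\ge0$. The following is the assumption of [7].

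**Assumption 1.** For all $t\ge1$, $\ \|B^t\|_\infty\le C\,\lambda_{r+1}^t\,\|V_\perp V_\perp^\top\|_\infty$.

Our algorithm needs only a weaker condition.

**Assumption 2.** For some $K\ge1$ and all $t\ge1$, $\ \|B^t\|_{\rm abs}\le K\lambda_r^t$.

Assumption 1 implies Assumption 2 with $K=C\|V_\perp V_\perp^\top\|_\infty$. If $V$ has coherence $\mu$, meaning $\|V\|_{2\to\infty}\le\mu\sqrt{r/n}$, this is at most $C(1+\mu\sqrt r)$, the constant in [7, Proposition 1]. Taking $t$-th roots in Assumption 2 gives $\|B\|_2\le\lambda_r$, so $\|A\|_2=\lambda_1$.

Fix $\gamma\in(0,1/2]$ with $\gamma\le(\lambda_r-\lambda_{r+1})/\lambda_1$, and put
$$\Psi:=2^{\sqrt{\log_2(1/\gamma)}}.$$

**Proposition 1.** *Suppose Assumption 2 holds. Given $r,K,\gamma$ and $\varepsilon\in(0,1)$, one can compute $Q\in\mathbb O_{n,r}$ with $\operatorname{dist}_{2\to\infty}(Q,V)\le\varepsilon$, with probability at least $1-1/n$, within either of the following budgets:*

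*(a) $r(K^2+r^2)\,\Psi^{O(1)}\operatorname{polylog}(n/\varepsilon)$ products with $A$;*

*(b) $(\mathsf{mv}(A)+n)\,\Psi^{O(1)}\operatorname{poly}(K,r,\log(n/\varepsilon))$ arithmetic operations.*

Subspace iteration and Lanczos cannot match this from a rotation-invariant start. Their spectral-norm errors have the same distribution on a matrix as on its diagonalization, and every positive semidefinite diagonal matrix satisfies Assumption 1 with $C=1$. To benefit from the assumption, a method has to use the coordinates.

The factor $\Psi^{O(1)}$ comes from balancing the depth of a recursion against the cost of each level. It is nevertheless intrinsic to the problem, even under the stronger assumption.

**Proposition 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\gamma$. For some $n=\Psi^{O(1)}$, there is a distribution on $n\times n$ positive definite matrices for which:*

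1. *every matrix in the support has $(\lambda_1-\lambda_2)/\lambda_1\ge\gamma$ and, for $r=1$, satisfies Assumption 1 with $C=1.2$ and Assumption 2 with $K=3$;*
2. *any algorithm making at most $\Psi^c$ products returns a unit vector $q$ with $\operatorname{dist}_{2\to\infty}(q,V)\le n^{-1/2}$ with probability at most $0.03$.*

The hard instance hides the eigenvector at the end of a path of $2^d$ random rotations, which an algorithm must traverse one edge at a time. We rescale the vertices by powers of a number $\tau=2^{-\Theta(d)}$, following the order of cyclic reduction. This makes every power of the matrix nearly diagonal, up to a rank-one term. Cyclic reduction has only $d$ stages, so the gap shrinks only to $\tau^{\Theta(d)}=2^{-\Theta(d^2)}$.

**Corollary 1.** *For $r=1$, fixed $K\ge3$, and $n,1/\varepsilon\le1/\gamma$, the worst-case number of products under Assumption 2 is $2^{\Theta(\sqrt{\log(1/\gamma)})}$. Moreover, Proposition 1(a) with $r=1$ cannot be improved to $K^{2-c}\gamma^{-o(1)}\operatorname{polylog}(n/\varepsilon)$ for any fixed $c>0$.*

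## 3 Learned preconditioners

In this section, we describe the method behind Proposition 1. Assumption 2 bounds the normalized resolvents of $A$ in the norm $\|\cdot\|_{\rm abs}$. Matrices bounded in this norm can be learned from few products, even when they are dense and have full rank.

**Proposition 3.** *Let $M$ be symmetric with $\|M\|_2\le1$ and $\|M\|_{\rm abs}\le K$, where $K\ge1$, and let $\eta,\beta\in(0,1/2)$. With probability at least $1-\beta$, one can find $H$ with $\|H-M\|_2\le\eta$ using either:*

*(a) $K^2\operatorname{poly}(1/\eta,\log(n/\beta))$ products with $M$; or*

*(b) $\mathsf P$ products and $n\mathsf P$ further operations, where $\mathsf P=\operatorname{poly}(K/\eta,\log(n/\beta))$. In this case $H$ and $H^\top$ can be applied in $n\mathsf P$ operations.*

An additive approximation of one resolvent is enough to precondition the next, provided the shift does not move too far.

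**Lemma 1.** *Let $\kappa\ge2$, $\delta=(5\kappa)^{-2}$, and $L'=L(I-M)$ with $0\preceq M\preceq(1-1/\kappa)I$. Suppose that $\|I-ZL\|_2\le\delta$ and $\|H-M\|_2\le\delta$. With $J=\lceil2\kappa\ln(1/\delta)\rceil$, define*
$$Y=\Big(\sum_{i=0}^{J-1}H^i\Big)Z,\qquad Z'=2Y-YL'Y. \tag{2}$$
*Then $\|I-Z'L'\|_2\le\delta$.*

Applying $Z'$ takes only two applications of $Z$, however large $\kappa$ is, because products with $H$ do not involve $A$. Thus $d$ levels cost $2^d\operatorname{poly}(\kappa)$ and reduce the distance from the shift to the spectrum by about $\kappa^d$. Choosing $\kappa\approx2^d$ leads to $d\approx\sqrt{\log_2(1/\gamma)}$.

> **Algorithm 1** Shift-and-invert with learned preconditioners
>
> Start with $Q$ empty, and repeat $r$ times:
> 1. Set $\widetilde A=(I-QQ^\top)A(I-QQ^\top)$. Choose $\sigma_0\in[2\|\widetilde A\|_2,3\|\widetilde A\|_2]$ and a Neumann series $Z_0\approx(\sigma_0I-\widetilde A)^{-1}$.
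> 2. For $k=0,\dots,d-1$:
>    - use $Z_k$ to choose a shift $\sigma_{k+1}$ closer to $\lambda_{\max}(\widetilde A)$;
>    - use $Z_k$ and Proposition 3 to learn $H_k\approx(\sigma_k-\sigma_{k+1})(\sigma_kI-\widetilde A)^{-1}$;
>    - define $Z_{k+1}$ by (2).
> 3. Run inverse iteration at $\sigma_d$ using $Z_d$, and append the result to $Q$.

The outer structure follows earlier work. Adaptive shifts appear in [15] and successive deflation in [2]. Preconditioners are recovered along a sequence of shifts in [17, 18], and [8] uses a similar balance between depth and cost per level. The second formula in (2) is a Newton–Schulz step.

**Practical issues.** Our results are asymptotic, and the unspecified exponents are large. Part (a) of Proposition 3 counts products only, and solves semidefinite programs between them. Part (b) uses only sampling, hashing and sparse products. We have not analyzed rounding errors or run experiments.

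## 4 Applications

**Eigenvector centrality.** If $A$ is entrywise nonnegative and $r=1$, then $B^t=A^t-\lambda_1^tVV^\top$, so Assumption 2 always holds with $K=2$. Faster specialized methods are known for this case [1]. Proposition 2 shows that their polylogarithmic dependence on the gap cannot be obtained from stability and products alone.

**Spectral clustering in graphs.** For $r>1$, a shift near $\lambda_r$ generally makes $\sigma I-A$ indefinite, so Laplacian solvers do not apply directly. Suppose Assumption 1 holds with $C,\mu,r=n^{o(1)}$, and that $\gamma$ and $\varepsilon$ are at least inverse polynomial in $n$. Then Proposition 1(b) computes the spectral embedding in $(\operatorname{nnz}(A)+n)\,n^{o(1)}$ operations. The checks in [7] cover finitely many powers, so they are evidence for Assumption 1 on those graphs and do not certify it.

**Linear systems.** The same rate governs positive definite systems with stable resolvents.

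**Corollary 2.** *Suppose that $\gamma I\preceq L\preceq I$ and $\|s(sI+L)^{-1}\|_{\rm abs}\le K$ for all $s>0$. With probability at least $1-1/n$, one can compute $L^{-1}b$ to relative $\ell_2$ error $\varepsilon$ within either budget of Proposition 1 with $r=1$. Conversely, for small $\gamma$, $\Psi^{\Omega(1)}$ products are necessary even when $K=1.1$ and $\varepsilon=1/2$.*

By a Neumann series, the resolvent condition holds whenever $\|(I-L)^t\|_\infty\le K$ for all $t\ge0$. This is maximum-norm stability of the explicit Euler scheme for $\dot x=-Lx$.

## 5 Conclusions

An assumption introduced to analyze subspace iteration entry by entry also lowers the cost of the eigenproblem, from about $\gamma^{-1/2}$ products to $2^{\Theta(\sqrt{\log(1/\gamma)})}$. The best constant in the exponent and the right dependence on $r$ remain open. It would also be useful to know whether learned resolvents help at moderate problem sizes.

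## A Auxiliary results

We use four standard facts.

**Power method.** If $\omega$ is uniform on the unit sphere and $v$ is a fixed unit vector, then $|\langle\omega,v\rangle|\ge\beta/\sqrt n$ with probability at least $1-\beta$. Hence, for symmetric $M$ and a suitable $t=O(\xi^{-1}\log(n/\beta))$, the number $\|M^t\omega\|_2^{1/t}$ lies in $[(1-\xi)\|M\|_2,\|M\|_2]$ with that probability.

**Iterative refinement.** Let $L$ be symmetric and $\|I-ZL\|_2\le1/2$. Then $\sum_{i=0}^{J-1}(I-ZL)^iZ=(I-(I-ZL)^J)L^{-1}$. The symmetric part $R$ of this matrix therefore satisfies
$$\|R-L^{-1}\|_2\le2^{-J}\|L^{-1}\|_2. \tag{3}$$
Applying $R$ takes $O(J)$ applications of $Z$, $Z^\top$ and $L$.

**Schur test.** If $X\ge0$, and $Xu\le cv$ and $X^\top v\le cu$ for positive vectors $u,v$, then $\|X\|_2\le c$.

**Matrix Bernstein inequality** [23, Theorem 1.6]. Let $W_j$ be independent, centered $n\times n$ matrices with $\|W_j\|_2\le\rho$. Suppose that $\sum_j\mathbb EW_jW_j^\top$ and $\sum_j\mathbb EW_j^\top W_j$ have norm at most $\nu$. Then
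$$\mathbb P\Big(\big\|\textstyle\sum_jW_j\big\|_2\ge\theta\Big)\le2n\exp\Big(-\frac{\theta^2}{2\nu+2\rho\theta/3}\Big).$$

We also need a bound in the style of relative perturbation theory [13]. It does not depend on the condition number.

**Lemma A.1.** *Let $\Delta\succeq0$, $\|E\|_F\le1/2$, and $L=(I+E)^\top\Delta(I+E)$. Suppose that $|f(x)-f(y)|\le4(x-y)/x$ for all $x>y$ in the union of the spectra of $L$ and $\Delta$. Then $\|f(L)-f(\Delta)\|_F\le12\|E\|_F$.*

*Proof.* Put $E'=(I+E)^{-\top}-I$. Then $\|E'\|_F\le2\|E\|_F$ and $(I+E')L=\Delta(I+E)$. If $Lz=xz$ and $\Delta e=ye$, it follows that
$$(x-y)\,e^\top z=y\,e^\top Ez-x\,e^\top E'z.$$
Consequently,
$$|e^\top(f(L)-f(\Delta))z|=|f(x)-f(y)|\,|e^\top z|\le4\big(|e^\top Ez|+|e^\top E'z|\big).$$
Take the $\ell_2$ norm of both sides as $e$ and $z$ range over orthonormal eigenbases. ∎

## B Omitted proofs

### B.1 Proof of Proposition 1

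We use Proposition 3 and Lemma 1, which are proved below. Set
$$d=\big\lceil\sqrt{\log_2(1/\gamma)}\big\rceil,\qquad\kappa=48\cdot2^d,\qquad\delta=(5\kappa)^{-2}.$$
The quantities $\kappa$, $1/\delta$ and $\log(1/\gamma)$ are all at most $\Psi^{O(1)}$. Algorithm 1 makes $r(2d+2)$ calls to randomized subroutines. We run each with fresh randomness and failure probability $\beta=1/(nr(2d+2))$, and assume below that all succeed.

Fix one pass of the outer loop, so that $Q$ has fewer than $r$ columns, and put $\lambda=\lambda_{\max}(\widetilde A)$. Some unit vector in $\operatorname{range}(V)$ is orthogonal to $Q$, so $\lambda_r\le\lambda\le\lambda_1$. Since $\widetilde A\succeq-\lambda_rI$, we also have $\|\widetilde A\|_2=\lambda$.

**Bounding the resolvent.** Let $\sigma=\lambda+s$ with $s>0$. By Assumption 2,
$$\|s(\sigma I-B)^{-1}\|_{\rm abs}\le s\sum_{t\ge0}\frac{K\lambda_r^t}{\sigma^{t+1}}=\frac{sK}{\sigma-\lambda_r}\le K.$$
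The matrices $s(\sigma I-\widetilde A)^{-1}$ and $s(\sigma I-B)^{-1}$ both lie between $0$ and $I$, so their difference has spectral norm at most one. Its rank equals $\operatorname{rank}(\widetilde A-B)\le3r$, so its Frobenius norm is at most $\sqrt{3r}$. Therefore
$$\|s(\sigma I-\widetilde A)^{-1}\|_{\rm abs}\le K':=K+\sqrt{3r}. \tag{4}$$

**Moving the shift.** Write $L_k=\sigma_kI-\widetilde A$ and $s_k=\sigma_k-\lambda$. We maintain $s_k>0$ and $\|I-Z_kL_k\|_2\le\delta$. The power method gives $\sigma_0\in[2\lambda,3\lambda]$, and $O(\log\kappa)$ terms of the Neumann series give $Z_0$.

Given $Z_k$, use (3) to obtain a symmetric $R_k$ with $\|R_k-L_k^{-1}\|_2\le\delta/(2\sqrt n\,s_k)$. Since $\|L_k^{-1}\|_2=1/s_k$, running the power method on $R_k$ for $O(\kappa\log(n/\beta))$ steps yields $\hat s$ with $|\hat s/s_k-1|\le1/\kappa$. Set $\sigma_{k+1}=\sigma_k-(1-2/\kappa)\hat s$. Then
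$$1/\kappa\le s_{k+1}/s_k\le3/\kappa. \tag{5}$$

Let $M_k=(\sigma_k-\sigma_{k+1})L_k^{-1}$. We have $L_{k+1}=L_k(I-M_k)$, and (4) and (5) give
$$0\preceq M_k\preceq(1-1/\kappa)I,\qquad\|M_k\|_{\rm abs}\le K'.$$
The symmetric matrix $(\sigma_k-\sigma_{k+1})R_k$ can be applied exactly, and it is within $\delta/2$ of $M_k$ in Frobenius norm. It therefore meets the hypotheses of Proposition 3 with constant $K'+1$. Learning it to accuracy $\delta/2$ gives $\|H_k-M_k\|_2\le\delta$, and Lemma 1 provides $Z_{k+1}$. After $d$ steps,
$$s_d\le2\lambda(3/\kappa)^d\le\gamma\lambda_1/8.$$

**Extracting a vector.** Let the columns of $U$ be orthonormal eigenvectors of $\widetilde A$ for all eigenvalues that are at least $\lambda-\gamma\lambda_1/2$. Write $\widetilde AU=U\Theta$. Then
$$\Theta\succeq(\lambda_{r+1}+\gamma\lambda_1/2)I\succ0,$$
so $Q^\top U=0$. The matrix $s_dL_d^{-1}$ has norm one, and has norm at most $1/4$ on $\operatorname{range}(U)^\perp$.

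Form $R$ from $Z_d$ as in (3), and draw a uniform unit vector $\omega$. The vector $(s_dL_d^{-1})^J\omega$ has a component of length at least $\beta/\sqrt n$ in $\operatorname{range}(U)$, and a component of length at most $4^{-J}$ orthogonal to it. Replacing $L_d^{-1}$ by $R$ changes this vector by at most $(1+2^{-J})^J-1\le2J2^{-J}$.

Let $x$ be the normalization of $(I-QQ^\top)R^J\omega$. For a suitable $J=O(\log(n/(\beta\varepsilon')))$, we obtain
$$\|(I-UU^\top)x\|_2\le\varepsilon':=(\gamma/3)^r\varepsilon/2.$$
We append $x$ to $Q$.

**Accumulation of errors.** Before $x$ is appended, the identity $(I-QQ^\top)AU=U\Theta$ gives
$$(V_\perp^\top U)\Theta-\Lambda_\perp(V_\perp^\top U)=-(V_\perp^\top Q)Q^\top AU=:F.$$
This Sylvester equation has the solution $V_\perp^\top U=\int_0^\infty e^{t\Lambda_\perp}Fe^{-t\Theta}\,dt$. Hence $\|V_\perp^\top U\|_2\le(2/\gamma)\|V_\perp^\top Q\|_2$.

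Let $e_j$ be the value of $\|V_\perp^\top Q\|_2$ after $j$ passes. Then $e_0=0$ and $e_j\le(3/\gamma)e_{j-1}+\varepsilon'$. Thus $e_r\le\varepsilon/2$, and (1) gives the required accuracy.

**Cost.** By (2), applying $Z_{k+1}$ takes two applications of $Z_k$, one product with $A$, and $O(\kappa\log\kappa)$ products with $H_k$. The transposes obey the same recursion. Each $Z_k$ or $Z_k^\top$ therefore costs $O(2^d\log\kappa)$ products with $A$.

With Proposition 3(a), constructing all levels in one pass costs $(K^2+r)\Psi^{O(1)}\operatorname{polylog}(n)$ products. Extraction uses $O(J^2)$ applications of $Z_d$, $Z_d^\top$ and $L_d$, where $J=O(r\log(3/\gamma)+\log(n/\varepsilon))$. Summing over the $r$ passes proves (a).

With Proposition 3(b), each $H_k$ is constructed and applied in $n\operatorname{poly}(K,r,\kappa,\log n)$ operations, apart from the products with $R_k$. Each product with $\widetilde A$ costs $\mathsf{mv}(A)+O(nr)$. The same recursion then proves (b). ∎

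### B.2 Proof of Proposition 2

We combine a random chain, in the spirit of [6, 24], with the hierarchical basis of a path [25]. The use of widely separated scales is reminiscent of the subdivision gadgets of [19].

For an integer $d\ge1$, set
$$m=2^d,\quad N=(400m^2)^2,\quad n=mN+2,\quad\tau=\frac1{120n},\quad\gamma_0=\frac{\tau^{2d+2}}{32m}.$$
Choose the largest $d$ with $\gamma_0\ge\gamma$. Since $\log(1/\gamma_0)=\Theta(d^2)$, we have $m-1\ge\Psi^c$ and $n=\Psi^{O(1)}$.

**The instance.** Let $G_1,\dots,G_m$ be independent Haar-distributed $N\times N$ orthogonal matrices. Put $U_0=I$, $U_j=G_j\cdots G_1$ and $u_j=U_je_1$.

We consider vectors $x=(x_0,\dots,x_m)$ with $x_0\in\mathbb R$ and $x_j\in\mathbb R^N$ for $j\ge1$, identifying $x_0$ with $x_0e_1$ when needed. Define a symmetric matrix $0\preceq\mathcal L\preceq4I$ by
$$x^\top\mathcal Lx=\sum_{j=1}^m\|x_j-G_jx_{j-1}\|_2^2.$$
For $0<j<m$, let $h_j=2^{\ell(j)}$ be the largest power of two dividing $j$. Set $\ell(0)=d$ and $\ell(m)=d+1$. Let $D$ be the diagonal matrix that multiplies block $j$ by $\tau^{\ell(j)}$, and define
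$$L=\tfrac18D\mathcal LD,\qquad A=(I-L)\oplus(1-\gamma_0).$$

**A nearly diagonal factorization.** In the variables $y_j=U_j^\top x_j$, the quadratic form is $\sum_j\|y_j-y_{j-1}\|_2^2$. Apply the identity
$$\frac{\|y-y_-\|_2^2+\|y_+-y\|_2^2}{h}=\frac2h\Big\|y-\frac{y_-+y_+}2\Big\|_2^2+\frac{\|y_+-y_-\|_2^2}{2h}$$
at the odd multiples of $h$, successively for $h=1,2,\dots,m/2$. The term left at the end is
$$\tfrac1m\|x_m-x_0u_m\|_2^2=\tfrac1m(x_0-u_m^\top x_m)^2+\tfrac1m\|(I-u_mu_m^\top)x_m\|_2^2.$$
Thus $\mathcal L=F^\top\Pi F$, where $\Pi$ is block diagonal and, for $0<j<m$,
$$\begin{aligned}
(Fx)_j&=x_j-\tfrac12U_j\big(U_{j-h_j}^\top x_{j-h_j}+U_{j+h_j}^\top x_{j+h_j}\big),&\Pi_j&=(2/h_j)I,\\
(Fx)_0&=x_0-u_m^\top x_m,&\Pi_0&=1/m,\\
(Fx)_m&=x_m,&\Pi_m&=(I-u_mu_m^\top)/m.
\end{aligned}$$

Every row of $F-I$ has length at most one, and its block $(j,k)$ vanishes unless $\ell(k)>\ell(j)$. Therefore $E:=D^{-1}FD-I$ satisfies $\|E\|_F\le\tau\sqrt n$, and
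$$L=(I+E)^\top\Delta(I+E),\qquad\Delta:=\tfrac18D\Pi D.$$

The kernel of $\Delta$ is spanned by $u=(0,\dots,0,u_m)$, and its smallest positive eigenvalue is $4\gamma_0$. Since $(1-\|E\|_2)^2\ge1/2$, the min-max principle shows that $L$ has a one-dimensional kernel and that its other eigenvalues lie in $[2\gamma_0,1/2]$. Let $v$ be a unit vector in this kernel. Then $A$ is positive definite, with $\lambda_1=1$, $\lambda_2=1-\gamma_0$ and leading eigenvector $(v,0)$.

**Verifying the assumptions.** For integers $t\ge0$, put $f_t(0)=0$ and
$$f_t(x)=\Big(\frac{1-x}{1-\gamma_0}\Big)^t\qquad\text{for }x\in[2\gamma_0,1/2].$$
Then $V_\perp V_\perp^\top=f_0(L)\oplus1$, and $B^t/\lambda_2^t=f_t(L)\oplus1$ for $t\ge1$.

On this interval $0\le f_t(x)\le e^{-tx/2}$, so $|xf_t'(x)|\le2txe^{-tx/2}\le2$. This gives the hypothesis of Lemma A.1 when $x/2\le y<x$. When $y<x/2$, including $y=0$, the hypothesis follows from $0\le f_t\le1$. Hence
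$$\|f_t(L)-f_t(\Delta)\|_F\le0.1/\sqrt n\qquad\text{for all }t\ge0. \tag{6}$$
In particular, this difference has infinity norm at most $0.1$.

Each block of $f_t(\Delta)$ is the corresponding block of $f_0(\Delta)=I-uu^\top$ multiplied by a number in $[0,1]$. Using (6) at $t$ and at $0$,
$$\|B^t\|_\infty/\lambda_2^t\le\|V_\perp V_\perp^\top\|_\infty+0.2\le1.2\,\|V_\perp V_\perp^\top\|_\infty.$$
Since $\|I-uu^\top\|_{\rm abs}\le2$, we also get $\|B^t\|_{\rm abs}\le3\lambda_2^t$. This proves the first claim.

**What the queries reveal.** Fix the internal randomness of the algorithm, and suppose that it makes $m-1$ products. Each product can be simulated by one *round*, in which we query every $G_j$ once (forward) and then every $G_j^\top$ once (backward). All the query vectors are specified at the start of the round.

For each $j$ we keep a list of pairs $(x,y)$ with $G_jx=y$, in which the vectors $x$ are orthonormal. For a forward query, we orthogonalize the query against the listed vectors $x$, normalize it, and reveal its image $y$. If nothing remains after orthogonalization, we use an arbitrary new direction chosen from the information of earlier rounds. Backward queries are treated symmetrically and reveal a vector $x$. The lists determine all the original answers.

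Conditionally on everything revealed so far, the $G_j$ are independent, and each is uniform among the orthogonal matrices consistent with its list. This follows by induction from the invariance of Haar measure; compare [11, Theorem 3.1]. Each revealed vector is thus uniform on the unit sphere of a subspace of dimension at least $N-2m\ge N/2$. Consequently,
$$\mathbb E\langle z,z'\rangle^2\le2/N \tag{7}$$
whenever $z'$ is a revealed vector and $z$ is a unit vector determined before it.

Let $\bar G_j=\sum yx^\top$, summed over the final list of $G_j$. This matrix has norm at most one. Let $P_0=e_1e_1^\top$. For $j\ge1$, let $P_j$ project onto the span of the vectors revealed by forward queries to $G_j$ in rounds $j,j+1,\dots,m-1$. In particular, $P_m=0$. We have
$$\|(I-P_j)\bar G_jP_{j-1}\|_F^2=\sum_{x,y'}\langle x,y'\rangle^2.$$
Here $y'$ ranges over the orthonormal vectors defining $P_{j-1}$. The vector $x$ comes from a pair of $G_j$ that is either backward, or forward from a round at most $j-1$.

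In the backward case $x$ is a revealed vector, and (7) applies to whichever of $x,y'$ appears later. In the forward case $x$ is determined at the start of its round, before $y'$ is revealed, so (7) applies again. There are at most $2m^2$ terms, and therefore
$$\mathbb E\|(I-P_j)\bar G_jP_{j-1}\|_2\le2m/\sqrt N.$$

Put $z_0=e_1$ and $z_j=\bar G_jz_{j-1}$. Then
$$\|(I-P_j)z_j\|_2\le\|(I-P_j)\bar G_jP_{j-1}\|_2+\|(I-P_{j-1})z_{j-1}\|_2.$$
Since $P_m=0$ and $P_0z_0=z_0$, summing over $j$ gives $\mathbb E\|z_m\|_2\le2m^2/\sqrt N$.

**The output.** Telescoping gives
$$u_m=z_m+\sum_{j=1}^m\bar G_m\cdots\bar G_{j+1}(G_j-\bar G_j)u_{j-1}.$$
Condition on the lists and on $G_1,\dots,G_{j-1}$. Then $(G_j-\bar G_j)u_{j-1}$ has length at most one, and its direction is uniform in a subspace of dimension at least $N/2$. Block $m$ of the output, which we call $q_m$, is determined by the lists. Hence
$$\mathbb E|\langle q_m,u_m\rangle|\le\frac{2m^2+\sqrt2\,m}{\sqrt N}\le0.01.$$

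If $\operatorname{dist}_{2\to\infty}(q,V)\le n^{-1/2}$, then $|\langle q,(v,0)\rangle|\ge1/2$. By (6) with $t=0$, we have $\|vv^\top-uu^\top\|_2\le0.1$, so this forces $|\langle q_m,u_m\rangle|\ge1/3$. Markov's inequality now gives
$$\mathbb P\big(|\langle q,(v,0)\rangle|\ge1/2\big)\le0.03, \tag{8}$$
which proves the second claim. ∎

### B.3 Proof of Corollary 1

The first statement follows from Propositions 1 and 2, since the hard instance has $n\le1/\gamma$.

For the second, we use [4, Theorem 2.1 of the arXiv version]. For all large $n$, it provides a distribution on $n\times n$ positive definite matrices with $\lambda_1\le1$ and relative gap $\Omega(n^{-2})$. On this distribution, any algorithm making at most $n/2$ products misses $\lambda_1$ by at least $1/(20n^2)$ with probability $\Omega(1)$.

These matrices satisfy Assumption 2 with $K=\sqrt n$, because $\|B^t\|_{\rm abs}\le\|B^t\|_F$. An eigenvector of accuracy $\varepsilon=n^{-2}$ determines $\lambda_1$ to within $n^{-3}$ through its Rayleigh quotient. The proposed improvement would do this with $o(n)$ products and failure probability $1/n$, a contradiction. ∎

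### B.4 Proof of Proposition 3(a)

We run the Frank–Wolfe method [14], sketching the gradients in a manner similar to [17]. Let $\mathcal K$ be the compact convex set of symmetric $X$ with $\|X\|_2\le1$ and $\|X\|_{\rm abs}\le K$. It contains $M$.

Let $p$ be the least even integer with $p\ge\max\{4,\log_2n\}$. The Schatten $p$-norm satisfies $\|X\|_2\le\|X\|_{S_p}\le2\|X\|_2$. Put $\alpha=\eta^2/(256p)$ and $\xi=\eta/(16K)$, and start from $H=0$.

In each round, let $R=M-H$ and $\rho=\|R\|_{S_p}$. Draw a fresh $n\times m$ matrix $\Omega$ with independent $N(0,1/m)$ entries. Using $pm/2$ products, form
$$\widehat Y=(R^{p/2}\Omega)(R^{p/2-1}\Omega)^\top.$$
Choose $G\in\mathcal K$ maximizing $\langle\widehat Y,G\rangle$, and replace $H$ by $(1-\alpha)H+\alpha G$.

Let $a$ and $b$ be the vectors of row lengths of $R^{p/2}$ and $R^{p/2-1}$. Then $\|a\|_2=\rho^{p/2}$, and Hölder's inequality gives $\|b\|_2\le2\rho^{p/2-1}$. For a suitable $m=O(\xi^{-2}\log(n/(\beta\eta)))$, the Johnson–Lindenstrauss bound for inner products and a union bound give
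$$|\widehat Y-R^{p-1}|\le\xi\,ab^\top$$
in all the rounds used below, with probability at least $1-\beta$. It follows that $|\langle\widehat Y-R^{p-1},X\rangle|\le2\xi K\rho^{p-1}$ for every $X\in\mathcal K$. By the choice of $G$,
$$\langle R^{p-1},M-G\rangle\le\eta\rho^{p-1}/4.$$

The new residual is $R+\alpha W$, where $W=H-G=(M-G)-R$ satisfies $\|W\|_{S_p}\le4$. If $\rho<\eta/2$, its Schatten norm is at most $\eta$.

Otherwise $\langle R^{p-1},W\rangle\le-\rho^p/2$. Put $x=4\alpha/\rho$, so that $px\le1$ and $(px)^2\le p\alpha/4$. Expanding the trace and applying Hölder's inequality to the terms of order at least two in $W$,
$$\begin{aligned}
\operatorname{tr}(R+\alpha W)^p&\le\rho^p\big[1-p\alpha/2+(1+x)^p-1-px\big]\\
&\le\rho^p\big[1-p\alpha/2+(px)^2\big]\le\rho^p(1-p\alpha/4).
\end{aligned}$$

In both cases the new value of $\rho$ is at most $\max\{\eta,e^{-\alpha/4}\rho\}$. Initially $\rho\le2$, so $\lceil(4/\alpha)\ln(2/\eta)\rceil$ rounds suffice. Only $m$ depends on $K$, and it does so quadratically. ∎

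### B.5 Proof of Proposition 3(b)

Unlike sparse recovery methods such as [3], we build $H$ from products of sparse matrices. The ingredients are Cauchy sketches [16], sampled matrix products [12], and hashing with bit tests [9]. Divide $M$ and $\eta$ by $4K$, so that $\|M\|_{\rm abs}\le1/4$. Below, $\mathsf L$ denotes a sufficiently large multiple of $\log(n/(\beta\eta))$, chosen so that all the failure probabilities sum to at most $\beta$.

**Weights.** Let $x\ge0$, and let $c$ have independent standard Cauchy entries. The $i$-th entry of $M\operatorname{diag}(x)c$ is distributed as $(|M|x)_i$ times a standard Cauchy variable. Rescaled medians of absolute values over $\mathsf L$ trials therefore give a vector $y$ with $|M|x\le y\le2|M|x$.

Iterate this estimate from $x_0=\mathbf 1$ to obtain $x_1,\dots,x_T$, where $T=\lceil\log_2n\rceil$. We have $\|x_t\|_2\le2^{-t}\sqrt n$, so $x_T\le\mathbf 1$. Thus $w=\sum_{t=0}^{T-1}x_t$ satisfies
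$$w\ge\mathbf 1,\qquad\|w\|_2^2\le4n,\qquad|M|w\le w-\mathbf 1+x_T\le w.$$
Put $k_{ij}=M_{ij}/(w_iw_j)$. Then $|k_{ij}|\le1$ and $\sum_j|k_{ij}|w_j^2\le1$. A product with the matrix $(k_{ij})$ costs one product with $M$.

**Layers.** Let $\ell_*=\lceil\log_2(8n/\eta)\rceil$. For $a\in\{2^{-1},\dots,2^{-\ell_*}\}$, define
$$\phi_a(x)=\operatorname{sign}(x)\min\{(|x|-a)_+,a\},\qquad(N_a)_{ij}=w_iw_j\phi_a(k_{ij}).$$
The functions $\phi_a$ telescope, giving $|M-\sum_aN_a|\le2^{-\ell_*}ww^\top$. This remainder has spectral norm at most $\eta/2$. It therefore suffices to learn each layer to accuracy $\eta'=\eta/(2\ell_*)$.

Fix $a$, and write
$$N=N_a,\qquad b_{ij}=\min\{|k_{ij}|,a\},\qquad\bar N_{ij}=w_iw_jb_{ij}.$$
Then $|N|\le\bar N\le|M|$, so $\|N\|_2\le1/4$. Let $\theta\le1/4$ be a tolerance to be chosen at the end.

**Sampling.** Set $q=\mathsf L/\theta^2$ and $p_j=\min\{1,qaw_j^2\}$. Draw independent $\chi_j\sim\operatorname{Bernoulli}(p_j)$, put $S=\operatorname{diag}(\chi_j/\sqrt{p_j})$, and let $S'$ be an independent copy of $S$.

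The sum $\sum_j\chi_jb_{ij}$ has terms in $[0,a]$ and mean at most $qa$. By the Chernoff bound, for all $i$,
$$\sum_j\chi_jb_{ij}\le2qa,\qquad\text{and hence}\qquad\sum_jS_{jj}^2w_j^2b_{ij}\le3. \tag{9}$$
The second inequality uses $w_j^2/p_j=\max\{w_j^2,1/(qa)\}$. The same bounds hold for $S'$.

For $S_1,S_2\in\{I,S,S'\}$, apply the Schur test with the vectors $S_2w$ and $S_1w$, restricted to their supports. This gives
$$\|S_1\bar NS_2\|_2\le3. \tag{10}$$

Row $j$ of $N$ has length at most $\sqrt a\,w_j$. By (9), row $j$ of $NS'$ has length at most $\sqrt{3a}\,w_j$. Together with (10), this shows that $N$ and $NS'^2N$ both have norm at most $9$ and $j$-th rows of length at most $9\sqrt a\,w_j$.

Let $X,Y$ be any fixed matrices with these two properties, with rows $x_j^\top,y_j^\top$. Then
$$X^\top(S^2-I)Y=\sum_{j:\,p_j<1}(\chi_j/p_j-1)\,x_jy_j^\top.$$
Each term has norm at most $81/q$. The two variance matrices are bounded by $(81/q)X^\top X$ and $(81/q)Y^\top Y$. By the matrix Bernstein inequality, the sum has norm at most $\theta$.

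Apply this to the pair $(N,N)$ for both $S$ and $S'$. Then condition on $S'$ and apply it to $(N,NS'^2N)$ for $S$. Writing $C=NS$, $C'=NS'$ and $W=SNS'$, we conclude that
$$\|CC^\top-N^2\|_2\le\theta,\qquad\|CWC'^\top-N^3\|_2\le2\theta. \tag{11}$$

**Reading the sampled columns.** Hash the indices with $\chi_j=1$ independently and uniformly into $\lceil16q/\theta\rceil$ buckets. For each bucket and each binary digit of the index, split the bucket in two according to that digit. Multiply $(k_{ij})$ by the indicator vectors of both halves.

Call the hash *good* for a row $i$ and a sampled index $j$ if the sum of $b_{ij'}$ over the other indices $j'$ in the bucket of $j$ is less than $\theta a$. By (9) and Markov's inequality, this has probability at least $7/8$. Among $\mathsf L$ independent hashes, more than half are then good for each pair $(i,j)$.

For a good hash, every such $b_{ij'}$ is less than $a$ and so equals $|k_{ij'}|$. The bucket sum in row $i$ is therefore within $\theta a$ of $k_{ij}$, and so is the median $\hat k_{ij}$ of these sums over all the hashes. If also $|k_{ij}|\ge a/2$, then for every digit the half containing $j$ has the larger sum in absolute value. These comparisons identify $j$.

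For each row, decode one candidate index from every bucket of every hash, and discard candidates that were not sampled. Estimate $N_{ij}$ by $w_iw_j\phi_a(\hat k_{ij})$ at the candidates, and by zero elsewhere. There are two cases for a sampled $j$:

- If $|k_{ij}|<a/2$, both $N_{ij}$ and its estimate vanish.
- Otherwise $j$ is a candidate. Since $\phi_a$ is $1$-Lipschitz, the error is at most $\theta aw_iw_j\le2\theta\bar N_{ij}$.

Doing this for both samples gives estimates $\widehat C$, $\widehat C'$ and $\widehat W=S\widehat C'$, each with $O(q\mathsf L/\theta)$ nonzeros per row. By (10), each is within $6\theta$ of its target in spectral norm, and each target has norm at most $3$.

**Reassembly.** Put $P_2=\widehat C\widehat C^\top$ and $P_3=\widehat C\widehat W\widehat C'^\top$, both kept in factored form. By (11), they are within $O(\theta)$ of $N^2$ and $N^3$. For small $\theta$, we have $0\preceq P_2\preceq I$. Define
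$$H_a=\sum_{i=0}^{J-1}(I-P_2)^iP_3.$$
Since $I-P_2$ and $I-N^2$ are contractions, $H_a$ is within $O(J^2\theta)$ of
$$\sum_{i=0}^{J-1}(I-N^2)^iN^3=N-(I-N^2)^JN.$$
The last term has norm at most $\max_x|x|e^{-Jx^2}\le J^{-1/2}$. Take $J=\lceil4/\eta'^2\rceil$, and let $\theta$ be a sufficiently small constant multiple of $\eta'/J^2$. Then $\|H_a-N\|_2\le\eta'$.

We return $H=\sum_aH_a$, undoing the initial scaling. The numbers of products and of nonzeros per row, as well as $J$ and $\ell_*$, are polynomial in $K/\eta$ and $\log(n/\beta)$. The decoding work per row is polynomial in the same quantities, which gives the stated costs. ∎

### B.6 Proof of Lemma 1

We have $\|H\|_2\le1-1/(2\kappa)$. Hence $G=\sum_{i=0}^{J-1}H^i$ has norm at most $2\kappa$, and $\|H^J\|_2\le\delta$. Using $G(I-H)=I-H^J$,
$$I-YL'=H^J+G(M-H)+G(I-ZL)(I-M).$$
The right side has norm at most $\delta+2\kappa\delta+2\kappa\delta\le5\kappa\delta$. Finally, $I-Z'L'=(I-YL')^2$ has norm at most $25\kappa^2\delta^2=\delta$. ∎

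### B.7 Proof of Corollary 2

For the upper bound, take $d$ and $\kappa$ as in Section B.1. Put $L_k=L+s_kI$, where $s_k=2\kappa^{-k}$ for $k\le d$ and $s_{d+1}=0$. Since $s_d\le\gamma$, every matrix $M_k=(s_k-s_{k+1})L_k^{-1}$ satisfies $0\preceq M_k\preceq(1-1/\kappa)I$ and $\|M_k\|_{\rm abs}\le K$. Construct $Z_0,\dots,Z_{d+1}$ as in Section B.1, and finish with (3).

For the lower bound, use the notation of Section B.2. Put $s_*=\gamma_0\tau/10$, and choose the largest $d$ with $s_*\ge\gamma$. Again $m=\Psi^{\Omega(1)}$. Consider the system with matrix $L+s_*I$, whose right-hand side $b$ is the coordinate vector of $x_0$.

For every $s>0$, Lemma A.1 applies to $f(x)=s/(s+s_*+x)$. The last block of $f(\Delta)$ is
$$f(4\gamma_0)I+\big(f(0)-f(4\gamma_0)\big)u_mu_m^\top,$$
and the other blocks are diagonal with entries in $[0,1]$. Thus $\|f(\Delta)\|_{\rm abs}\le1$ and $\|f(L)\|_{\rm abs}\le1.1$, which is the resolvent condition.

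The kernel vector $(I+E)^{-1}u=\tau^{d+1}D^{-1}(1,u_1,\dots,u_m)$ has length at most $2$, and its entry in block $0$ is $\tau$. So $|\langle v,b\rangle|\ge\tau/2$. The solution therefore has a component of length at least $5/\gamma_0$ along $v$, and a component of length at most $1/(2\gamma_0)$ orthogonal to $v$.

Any approximation with relative error at most $1/2$ makes an angle of at most $\pi/6+\arctan(0.1)<\pi/3$ with the line spanned by $v$. By (8), an algorithm making fewer than $m$ products finds such a vector with probability at most $0.03$. ∎
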